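\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{corollary}[Thm]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\SG{\widehat\Sigma_{\rm GCWE}}
\def\dg{\operatorname{dg}}
\def\tr{\operatorname{Tr}}
\def\Im{\operatorname{Im}}

\title{On the Gaussian core of robust PCA with fewer samples than dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis (PCA) based on an $M$-estimator of scatter behaves like the PCA of a Wishart matrix built from the unobserved Gaussian cores of the samples. This equivalence requires more samples $n$ than dimensions $p$, whereas low-rank methods are meant for $n$ of the order of the rank $r$. This paper determines how far it extends to $n\le p$, for centered complex elliptical samples with arbitrary radii. First, we study Tyler's estimator with a truncated pseudo-inverse, defined by a convex program. Suppose the truncation level is separated from $r$ and $n$ by a fixed fraction of $n$. For every scatter matrix, its squared natural distance to the Wishart matrix, up to scale, is then $O(n/(n+R_r))$ with probability $1-O(e^{-cn})$. Here $R_r$ is the effective rank of the spectrum beyond index $r$. For compound Gaussian samples whose texture has a density, no estimator improves on the order $n/(n+R_{n-1})$. In a factor model both bounds are of order $n/p$, whatever the signal powers. Second, for fixed $n>r$ and $p\to\infty$, the Wishart matrix can be recovered up to scale, uniformly over the factor model, if and only if $(n-r)^2>n$. Finally, we deduce that a distribution-free low-rank filter attains the Gaussian SNR loss from $2r$ samples, for $r\ge3$, in the limit of strong clutter and large dimension.
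\end{abstract}

\section{Introduction}

Adaptive filters and detectors are built from estimated second order statistics. When the training data are heavy tailed, the Sample Covariance Matrix (SCM) is commonly replaced by an $M$-estimator of scatter \cite{Maronna76,Tyler87}, which remains accurate over the Complex Elliptically Symmetric (CES) distributions \cite{Ollila12}.

These estimators are defined implicitly, and much of what is known about them comes from a comparison with a Wishart matrix. A CES sample is a Gaussian vector, called its core, multiplied by a random scalar. The SCM of the cores is the Gaussian-Core Wishart Equivalent (GCWE) \cite{DP18}. Dra\v{s}kovi\'c, Breloy and Pascal \cite{DBP19} compared the eigenvalue decomposition (EVD) of an $M$-estimator with that of its GCWE when the dimension $p$ is fixed and the sample size $n$ tends to infinity. On this basis they applied to a robust low-rank filter the Gaussian formula $1-r/n$ for the mean SNR loss, where $r$ is the clutter rank \cite{KT94,Haimovich97}. Related comparisons hold when $n>p$ and both grow together \cite{ZCS16,CPS15,RKN23}.

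The formula $1-r/n$ is valued because it promises a loss of 3~dB from only $2r$ samples, however large $p$ may be. Yet $M$-estimation needs $n>p$. Regularized estimators exist for smaller $n$ \cite{CWH11,OT14}, but their Wishart approximations concern $n$ comparable to $p$ and a bounded spectrum \cite{CM14,RKN23}, which excludes strong clutter. Low-rank constraints have been imposed on Tyler's estimator \cite{SBP16,LZ24}, and rates of convergence are known for elliptical factor models \cite{FLW18}. To our knowledge, these works leave open whether Gaussian performance can be reached without knowing the distribution when $n$ is of order $r$, and how many samples this takes.

This paper answers both questions for centered complex data with $n\le p$. We derive:
\begin{itemize}
\item Upper and lower bounds, valid for every spectrum, on the accuracy with which the GCWE can be recovered up to scale. The upper bound is achieved by a convex, distribution-free extension of Tyler's estimator, outside an event of probability exponentially small in $n$. The lower bound applies to all estimators, under any compound Gaussian law whose texture has a density. In a factor model with $r$ at most a fixed fraction of $n$, both give a squared natural distance of order $n/p$.
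\item The exact minimal sample size. For fixed $n>r$ and $p\to\infty$, recovery uniformly over the factor model is possible if and only if $(n-r)^2>n$. Thus about $r+\sqrt r$ samples are needed. The estimator that reaches this threshold involves a nonconvex penalty.
\end{itemize}
We then apply these results to the SNR loss of the low-rank filter in strong clutter.

The proofs view the $n\times n$ Gram matrix of the data as a low-rank matrix plus an unknown diagonal. This transposed form of factor analysis is used in econometrics for heteroskedastic panels \cite{Jones01,FGS23}, and convex programs for such decompositions are studied in \cite{SCPW12}. The parameter count behind our threshold is the complex form \cite{SV18} of Ledermann's bound \cite{Ledermann37}. Generic identifiability strictly below the real bound is due to Bekker and ten Berge \cite{BB97}. That result is not sufficient here, because uniformity requires a statement for each prescribed spectrum, including vanishing and infinite signal powers. We prove such a statement, together with a statistical converse that covers the case of equality.

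Section \ref{sec:back} describes the model and the estimator. Section \ref{sec:evd} gives the accuracy bounds and their consequences for the EVD. Section \ref{sec:lr} establishes the minimal sample size, and Section \ref{sec:snr} treats the SNR loss. Section \ref{sec:concl} concludes. The proofs are in the appendices.

\textit{Notations} - The symbols $^H$, $^+$ and $|\cdot|$ denote the conjugate transpose, pseudo-inverse and determinant. $\phi_j(A)$ is the $j$th largest eigenvalue of $A$, and $[A,B]=AB-BA$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|\cdot\|_q$ is the $\ell_q$ or Schatten norm. A real vector is identified with the diagonal matrix that carries it, and $\dg(A)$ is the diagonal of $A$. A vector is centered if its entries sum to zero. Total variation distance is written $d_{\rm TV}$. Constants $C,c>0$ may change from line to line.

\section{Background}
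\label{sec:back}

\subsection{CES distributions and Gaussian cores}

We observe $z_1,\dots,z_n\in\C^p$ of the form
\begin{equation}
\label{model}
z_i=\sqrt{\tau_i}\,x_i,\qquad x_i\ \text{i.i.d.}\ \mathcal{CN}(0,\Sigma).
\end{equation}
The scatter matrix $\Sigma=U\Lambda U^H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. The textures $\tau_i>0$ are arbitrary, and may depend on each other and on the cores $x_i$. Every centered CES distribution without an atom at zero is of this form \cite{DP18}. The samples are \emph{compound Gaussian} if the textures are i.i.d.\ and independent of the cores. Student's $t$-distribution and the $K$-distribution are examples.

\subsection{$M$-estimators and their GCWE}

An $M$-estimator is a weighted SCM
\begin{equation}
S(w)=\frac1n\sum_{i=1}^n w_iz_iz_i^H
\end{equation}
whose weights solve $w_i=u(z_i^HS(w)^{-1}z_i)$. Tyler's estimator corresponds to $u(x)=p/x$. The GCWE is the unobservable matrix
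\begin{equation}
\SG=\frac1n\sum_{i=1}^nx_ix_i^H=S(1/\tau).
\end{equation}

A common factor can be moved between $\Sigma$ and the textures, so we compare matrices up to scale. For positive semidefinite $A$ and $B$ with the same range, of dimension $q$, put
\begin{equation}
\label{dist}
d^2(A,B)=\min_{a>0}\sum_{j=1}^q\ln^2\big(a\,\phi_j(B^+A)\big).
\end{equation}
Put $d=\infty$ if the ranges differ. This is the natural Riemannian distance modulo scale.

For fixed $p$ and $n\to\infty$, the results of \cite{DP18,DBP19} show that the squared distance from an $M$-estimator to its GCWE is of order $\sigma_1p^2/n$. For Student's estimator with $t$-distributed data, the coefficient $\sigma_1$ is close to $1/p$. The squared distance is then of order $p/n$.

\subsection{Truncated Tyler estimator}

From now on $2\le n\le p$, so the samples are almost surely linearly independent. For $1\le m<n$ define
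\begin{equation}
\label{Jm}
J_m(w)=\sum_{j=1}^m\ln\phi_j(S(w))-\frac mn\sum_{i=1}^n\ln w_i .
\end{equation}
The \emph{truncated Tyler estimator} is $\widehat\Sigma_m=S(\widehat w)$, where $\widehat w$ minimizes $J_m$ over positive weights. With $m=p<n$, the same formula would give the known convex program for Tyler's weights \cite{HM13}.

The first sum in \eqref{Jm} is the maximum of $\ln|B^HS(w)B|$ over $p\times m$ matrices with $B^HB=I$. By the Cauchy--Binet formula, each of these functions is a log-sum-exp in $\ln w$. Hence $J_m$ is convex in $\ln w$. It is also scale invariant.

A minimizer always exists. Indeed $\phi_j(S(w))\ge a\,w_{(j)}$, where $w_{(j)}$ is the $j$th largest weight and $a>0$ depends only on the data. So $J_m\to\infty$ when $\ln w$ is centered and tends to infinity. If $\phi_m>\phi_{m+1}$ at the minimizer, differentiation gives
\begin{equation}
\label{fp}
\widehat\Sigma_m=\frac mn\sum_{i=1}^n\frac{z_iz_i^H}{z_i^H[\widehat\Sigma_m]_m^+z_i},
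\end{equation}
where $[\cdot]_m$ keeps the $m$ leading terms of the EVD. This is Tyler's equation with a truncated pseudo-inverse.

If there are several minimizers, we normalize the samples to unit length and choose one by a measurable rule applied to their Gram matrix. The estimator then does not depend on the textures.

\section{Accuracy of the eigenvalue decomposition}
\label{sec:evd}

For $0\le r<p$, let
\begin{equation}
R_r=\frac{\big(\sum_{j>r}\lambda_j\big)^2}{\sum_{j>r}\lambda_j^2}
\end{equation}
be the effective rank of the spectrum beyond index $r$, as in \cite{BLLT20}. No structure is imposed on $\Sigma$ in this section.

\begin{Thm}[GCWE]
\label{thm-up}
For each $\varepsilon\in(0,1/2)$ there are $C,c>0$ with the following property. Let $n\le p$, $r\ge0$ and
\begin{equation}
\label{mcond}
r+\varepsilon n\le m\le(1-\varepsilon)n .
\end{equation}
For every $\Sigma$ and all textures, with probability at least $1-Ce^{-cn}$,
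\begin{equation}
\label{up}
d^2\big(\widehat\Sigma_m,\SG\big)\le\frac{Cn}{n+R_r}.
\end{equation}
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app-up}.
\end{IEEEproof}

\begin{Thm}[Lower bound]
\label{thm-low}
Let the samples be compound Gaussian, with a texture that has a density. There is $c>0$, depending only on that density, with the following property. Fix $2\le n\le p$ and a spectrum $\Lambda$. For every estimator $\widehat\Sigma$, even one that knows $\Lambda$ and the texture law,
\begin{equation}
\label{low}
\sup_U\ \P\left(d^2\big(\widehat\Sigma,\SG\big)\ge\frac{cn}{n+R_{n-1}}\right)\ge\frac17 .
\end{equation}
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app-low}.
\end{IEEEproof}

The distance $d$ controls the EVD. For $1\le q<n$, let $\widehat\Pi_q$ and $\widehat\Pi_q^{\rm GCWE}$ be the projectors on the $q$ leading eigenvectors of an estimator and of the GCWE. Let $V$ be the unitary matrix of ordered right singular vectors of $[x_1,\dots,x_n]$, and put
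\[
h_q=\max_i\sum_{j\le q}|V_{ij}|^2\le1,\qquad
\Delta_q=\ln\frac{\phi_q(\SG)}{\phi_{q+1}(\SG)} .
\]

\begin{corollary}[Eigenvalues and principal subspace]
\label{cor-evd}
Let $\widehat\Sigma$ be a weighted SCM, and let $d=d(\widehat\Sigma,\SG)$. Scale $\widehat\Sigma$ so that the minimum in \eqref{dist} is reached at $a=1$. Then
\begin{equation}
\label{eig}
\sum_{j=1}^n\ln^2\frac{\phi_j(\widehat\Sigma)}{\phi_j(\SG)}\le d^2,
\end{equation}
and, whenever $\Delta_q>d$,
\begin{equation}
\label{sub}
\big\|\widehat\Pi_q-\widehat\Pi_q^{\rm GCWE}\big\|_F^2\le\frac{2h_q\sinh^2(d/2)}{\sinh^2((\Delta_q-d)/2)} .
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app-evd}.
\end{IEEEproof}

\begin{remark}
\begin{itemize}
\item The $r$ largest eigenvalues do not enter \eqref{up}, and $r$ need not be known. For $n\ge8$, the single choice $m=\lfloor3n/4\rfloor$ satisfies \eqref{mcond} with $\varepsilon=1/8$ for every $r\le n/2$.
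\item The quantity $d^2/n$ is the empirical variance of the errors $\ln(\widehat w_i\tau_i)$ on the weights. For $r\ge1$, Theorem \ref{thm-low} applied to $r+1$ samples shows that this variance cannot be of smaller order than $1/(n+R_r)$. One may take $r$ close to $(1-2\varepsilon)n$. For every spectrum, the estimator is therefore optimal up to a constant in the error and a factor close to one in the sample size.
\item If $R_r$ is at most of order $n$, then \eqref{up} gives a variance $O(1/n)$ but only a bounded distance. We do not claim that every individual weight is accurate in that case.
\end{itemize}
\end{remark}

\section{Minimal sample size in the factor model}
\label{sec:lr}

Now let
\begin{equation}
\label{factor}
\Sigma=\Sigma_r+\gamma^2I_p,\qquad\Sigma_r\succeq0,\quad\operatorname{rank}\Sigma_r\le r<n .
\end{equation}
Then $R_r=p-r$ and $R_{n-1}=p-n+1$, so \eqref{up} and \eqref{low} are both of order $n/p$. This mirrors the order $p/n$ of the large-sample regime.

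Theorem \ref{thm-up} requires $n-r$ to be a fixed fraction of $n$, and its exceptional probability does not vanish at fixed $n$. To reach the exact limit we add a penalty on the spread of the noise eigenvalues. Let $\widehat\Sigma_\star=S(\widehat w)$, where $\widehat w$ minimizes
\begin{equation}
\label{Jstar}
J_{n-1}(w)+\sqrt p\,\ln^2\frac{\phi_{r+1}(S(w))}{\phi_n(S(w))} .
\end{equation}
The penalty is continuous, nonnegative and scale invariant, so a minimizer exists. Ties are broken as before.

\begin{Thm}[Exact threshold]
\label{thm-thr}
Fix $1\le r<n$ and let $p\to\infty$.

(i) If $(n-r)^2>n$, then
\begin{equation}
\lim_{A\to\infty}\limsup_{p\to\infty}\ \sup\ \P\Big(d^2\big(\widehat\Sigma_\star,\SG\big)>\frac Ap\Big)=0,
\end{equation}
where the supremum runs over all textures and all $\Sigma$ in \eqref{factor}.

(ii) Suppose $(n-r)^2\le n$. Let the samples be compound Gaussian, with a fixed texture density that is continuous and positive on $(0,\infty)$. Let $\lambda_1=\dots=\lambda_r=p$ and $\gamma=1$. There is $c>0$ such that, for all large $p$ and all estimators $\widehat\Sigma$ and $\widehat\Pi$,
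\begin{align}
\sup_U\ \P\big(d(\widehat\Sigma,\SG)\ge c\big)&\ge c,\\
\sup_U\ \P\big(\|\widehat\Pi-\widehat\Pi_r^{\rm GCWE}\|_F\ge c\big)&\ge c .
\end{align}
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app-thr}.
\end{IEEEproof}

\begin{remark}
\begin{itemize}
\item The condition reads $n>r+\frac12+\sqrt{r+\frac14}$. For $r=1,2,5,20$ the minimal sample sizes are $3,5,8,26$.
\item In (i), the signal powers may vanish or diverge at arbitrary and unequal rates. In particular $r$ need only be an upper bound on the rank. The rate $1/p$ is optimal by Theorem \ref{thm-low}.
\item Part (ii) covers Student's $t$-distribution with known degrees of freedom. It says that the error does not tend to zero. The constant $c$ depends on $n$, $r$ and the texture law, and it may be small.
\end{itemize}
\end{remark}

\section{Example: SNR loss}
\label{sec:snr}

In the model \eqref{factor} with $r\ge1$, let the unit steering vector $v$ be orthogonal to the clutter, that is $\Sigma_rv=0$. The low-rank filter $\widehat\Pi_r^\perp v$, with $\widehat\Pi_r^\perp=I-\widehat\Pi_r$, has SNR loss
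\begin{equation}
\rho=\gamma^2\frac{(v^H\widehat\Pi_r^\perp v)^2}{v^H\widehat\Pi_r^\perp\Sigma\widehat\Pi_r^\perp v}\in[0,1].
\end{equation}
Write $\rho_m$, $\rho_\star$ and $\rho_{\rm GCWE}$ for the losses obtained from $\widehat\Sigma_m$, $\widehat\Sigma_\star$ and $\SG$. The strong clutter limit is $\lambda_r/\gamma^2\to\infty$ at fixed $n$ and $p$. In this limit $\rho_{\rm GCWE}$ has the classical ${\rm Beta}(n-r+1,r)$ law \cite{KT94}, whose mean is $1-r/(n+1)$.

\begin{Thm}[SNR loss]
\label{thm-snr}
The following hold for all textures.

(i) Under the conditions of Theorem \ref{thm-up}, with $C,c$ depending only on $\varepsilon$,
\[
\limsup_{\lambda_r/\gamma^2\to\infty}\E|\rho_m-\rho_{\rm GCWE}|\le C\big(p^{-1/2}+e^{-cn}\big).
\]

(ii) For fixed $n>r$ with $(n-r)^2>n$,
\[
\lim_{p\to\infty}\ \limsup_{\lambda_r/\gamma^2\to\infty}\E|\rho_\star-\rho_{\rm GCWE}|=0 .
\]
\end{Thm}
\begin{IEEEproof}
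See Appendix \ref{app-snr}.
\end{IEEEproof}

Part (ii) applies to $n=2r$ for every $r\ge3$. In this double limit, a single filter has the Gaussian loss distribution under every CES law, with mean $(r+1)/(2r+1)>1/2$. Part (i) gives the same conclusion for the convex estimator, up to the stated error, for all $p\ge2r$.

\section{Conclusion}
\label{sec:concl}

The Gaussian-core description of robust PCA does not require more samples than dimensions. For $n\le p$ its accuracy is governed by the effective rank of the tail of the spectrum, and a convex truncation of Tyler's estimator adapts to this quantity. In the factor model, uniformly consistent recovery as $p\to\infty$ is possible exactly when $(n-r)^2>n$.

Our results concern complex data with known center, and we have not optimized constants or run numerical experiments. We have not shown that the exact threshold can be reached in polynomial time. Sharp bounds on the largest individual weight error, which matter for model order selection, are also left for future work.

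\appendices
\section*{Appendices}

All proofs start from the same reduction. Let $X=[x_1,\dots,x_n]$, $Z=[z_1,\dots,z_n]$, $\Gamma=X^HX$ and $t_i=\ln(w_i\tau_i)$. Then $nS(w)=Xe^tX^H$, and
\begin{equation}
\label{dt}
d(S(w),\SG)=\min_{a\in\R}\|t-a\one\|_2 .
\end{equation}
Up to a term free of $w$, the criterion $J_m$ equals
\[
F(t)=\sum_{j\le m}\ln\phi_j\big(e^{t/2}\Gamma e^{t/2}\big)-\frac mn\sum_it_i .
\]
For both of our estimators, the centered vector $t$ is a function of $\Gamma$ alone. Moreover $\Gamma=\sum_j\lambda_j\xi_j\xi_j^H$ with $\xi_j$ i.i.d.\ $\mathcal{CN}(0,I_n)$. Its law is unitarily invariant, so we may write $\Gamma=V\ell V^H$, where $\ell_1\ge\dots\ge\ell_n>0$ and $V$ is Haar distributed and independent of $\ell$.

We use three published facts.
\begin{itemize}
\item[(F1)] Haar measure on the $n\times n$ unitary group satisfies a logarithmic Sobolev inequality with constant $C/n$ \cite{MM13}. Hence ${\rm Var}f\le Cn^{-1}\E\|\nabla f\|_F^2$. If $f$ is $L$-Lipschitz for $\|\cdot\|_F$, then $\P(|f-\E f|\ge u)\le2e^{-cnu^2/L^2}$. The constants are absolute.
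\item[(F2)] If $Q,Q'$ are real polynomials of degree at most two in a Gaussian vector and ${\rm Var}\,Q>0$, then
\[
d_{\rm TV}(Q,Q')\le C\big(\E(Q-Q')^2/{\rm Var}\,Q\big)^{1/6},
\]
with $C$ independent of the dimension \cite{BKZ18,Kosov21}.
\item[(F3)] The projection of a semialgebraic set is semialgebraic and admits a semialgebraic section. A semialgebraic map on a set of full dimension is $C^1$ on a nonempty open subset \cite{BCR98}.
\end{itemize}

\section{Proof of Theorem \ref{thm-up}}
\label{app-up}

We bound $F$ below by affine functions. Their slopes come from moving the leading eigenspace of $\Gamma$ so as to adjust the diagonal of its projector, as in the study of random frames in \cite{KLR21}. The gain over the rate $1/n$ comes from making this move inside a narrow cluster of eigenvalues, where it costs little.

We may take $n$ large, since the claim is empty when $Ce^{-cn}\ge1$. Let $V_m$ consist of the first $m$ columns of $V$. Put
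\[
P=V_mV_m^H,\quad g=\dg(P)-\tfrac mn\one,\quad b=\lfloor\varepsilon n/2\rfloor .
\]
We use two choices of projectors $P_\pm$ and of a number $\theta$:
\begin{itemize}
\item[(a)] $P_+=P$, $P_-=I-P$ and $\theta=2$;
\item[(b)] $P_+$ and $P_-$ project on columns $m-b+1,\dots,m$ and $m+1,\dots,m+b$ of $V$, and $\theta=\ell_{m-b+1}/\ell_{m+b}-1$.
\end{itemize}
In either case, for $s\in\R^n$, define
\[
\mathcal Ms=\dg(P_+sP_-+P_-sP_+),\quad
\kappa=\frac{2\tr P_+\tr P_-}{n^2-1}.
\]
By \eqref{mcond}, $\kappa\ge\kappa_0:=\varepsilon^2/8$.

\begin{lemma}
\label{lem-min}
In both cases, for each $s\in\R^n$ there is $a\in\R^n$ such that $\|a-\mathcal Ms\|_2\le2\|s\|_4^2$ and, for all $t$,
\begin{equation}
\label{minor}
F(t)-F(0)\ge\langle g+a,t\rangle-\theta\|s\|_2^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For an $n\times m$ matrix $B$ with $B^HB=I$, put $f_B(t)=\ln|B^He^tB|$. This function is convex and vanishes at $0$. Its gradient is the diagonal of the projector on the range of $e^{t/2}B$. The minimax principle for the pencil $(e^t,\Gamma^{-1})$ gives
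\begin{multline}
\label{var}
F(t)-F(0)\ge f_B(t)-\tfrac mn\langle\one,t\rangle\\
-\ln\frac{|B^H\Gamma^{-1}B|}{|V_m^H\Gamma^{-1}V_m|}.
\end{multline}

\emph{Case (a).} Take $B=V_m$, so that the last term vanishes. Let $P_u$ project on the range of $e^{us}V_m$, and put $a=\dg(P_1-P)$. With the unitary matrix $Q_u=2P_u-I$, the derivatives in $u$ are
\[
\dot P_u=\tfrac12(s-Q_usQ_u),\qquad
\ddot P_u=-\dot P_usQ_u-Q_us\dot P_u .
\]
Thus $\|\dot P_u\|_q\le\|s\|_q$, and H\"older's inequality gives $\|\ddot P_u\|_F\le2\|s\|_4^2$. Since $\dg(\dot P_0)=\mathcal Ms$, we get $\|a\|_2\le\|s\|_2$ and $\|a-\mathcal Ms\|_2\le\|s\|_4^2$. The tangent inequalities at $2s$ and at $0$ give
\begin{align*}
f_B(t)&\ge f_B(2s)+\langle\dg(P_1),t-2s\rangle\\
&\ge\langle\dg(P_1),t\rangle-2\langle a,s\rangle .
\end{align*}
This proves \eqref{minor}.

\emph{Case (b).} Put $K=P_-sP_+$ and $\Xi=K-K^H$. Take $B=e^\Xi V_m$, $P'=BB^H$ and $a=\dg(P'-P)$. We have
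\[
[\Xi,P]=K+K^H,\quad[\Xi,[\Xi,P]]=2(KK^H-K^HK).
\]
Taylor's formula gives $\|a-\mathcal Ms\|_2\le2\|K\|_4^2\le2\|s\|_4^2$. Also $f_B(t)\ge\langle\dg(P'),t\rangle$.

It remains to bound the last term of \eqref{var}. The rotation $e^\Xi$ acts only on the range of $P_++P_-$. So the two determinants differ only through a $b\times b$ diagonal block. Let $\beta_j'$ and $\beta_j$ be the ordered eigenvalues of this block for $B$ and for $V_m$. By interlacing, $\beta'_j\ge\beta_j\ge1/\ell_{m-b+1}$. Hence
\begin{align*}
\sum_j\ln\frac{\beta_j'}{\beta_j}&\le\ell_{m-b+1}\tr\big(\Gamma^{-1}(P'-P)\big)\\
&\le\theta\tr(P'P_-).
\end{align*}
For the second inequality, note that in the basis $V$ the diagonal of $P'-P$ is nonpositive on the range of $P_+$ and nonnegative on that of $P_-$, with sums $\mp\tr(P'P_-)$. Finally, $\tr(P'P_-)$ is the sum of the squared sines of the singular values of $K$. It is at most $\|K\|_F^2\le\|s\|_2^2$.
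\end{IEEEproof}

\begin{lemma}
\label{lem-haar}
For each $\zeta\in(0,1)$ there are $C,c>0$ such that, with probability at least $1-Ce^{-cn}$, we have $\|g\|_2\le1$, $\|g\|_\infty\le\zeta$, and, in both cases,
\[
\|\mathcal Ms-\kappa s\|_2\le\zeta\|s\|_2\quad\text{for all centered }s .
\]
\end{lemma}
\begin{IEEEproof}
Each $P_{ii}$ is ${\rm Beta}(m,n-m)$, so $\E g=0$ and $\E\|g\|_2^2\le1/4$. Each projector is a $2$-Lipschitz function of $V$. The claims on $g$ follow from (F1) and a union bound.

The matrix $\E\mathcal M$ commutes with permutations and annihilates $\one$. Its trace is
\[
2\sum_i\E\big[(P_+)_{ii}(P_-)_{ii}\big]=\frac{2\tr P_+\tr P_-}{n+1}.
\]
So it equals $\kappa I$ on centered vectors. It suffices to bound the norm of $\mathcal E=\mathcal M-\E\mathcal M$, which is always at most $4$.

Fix $s$. As a function of $V$, the entry $(\mathcal Ms)_i$ has gradient of norm at most $2\|sP_+e_i\|_2+2\|sP_-e_i\|_2$. The squares of these bounds sum to at most $8\|s\|_2^2$. Thus (F1) gives $\E\|\mathcal Es\|_2\le C\|s\|_2/\sqrt n$. The function $V\mapsto\|\mathcal Es\|_2$ is $8\|s\|_\infty$-Lipschitz. For $\|s\|_2\le1$ and large $n$, it follows that
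\begin{equation}
\label{tail}
\P(\|\mathcal Es\|_2>\zeta/4)\le2\exp\big(-cn\zeta^2/\|s\|_\infty^2\big).
\end{equation}

Given $\beta>0$, every unit vector is a sum of two vectors of the unit ball. The first has all entries at most $\beta$ in modulus, and the second has at most $\beta^{-2}$ nonzero entries. These two classes contain $(\zeta/16)$-nets of sizes at most $(1+32/\zeta)^n$ and $(n+32n/\zeta)^{\beta^{-2}}$. Choose $\beta$ small in terms of $\zeta$. By \eqref{tail}, with probability $1-Ce^{-cn}$ we have $\|\mathcal Es\|_2\le\zeta/4$ on both nets. Then $\|\mathcal E\|\le2(\zeta/4+4\zeta/16)=\zeta$.
\end{IEEEproof}

Put $\alpha=\kappa_0^2/20$ and $\zeta=\alpha^2$, and work on the event of Lemma \ref{lem-haar}. Let $t\ne0$ be a centered minimizer of $F$, let $y=t/\|t\|_2$, and choose
\[
s=(\alpha y-g)/\kappa .
\]
This vector is centered and $\|s\|_2\le2/\kappa_0$. Since $\|g\|_4^2\le\|g\|_\infty\|g\|_2\le\alpha^2$, we also have $\|s\|_4\le2\alpha/\kappa_0$. The vector $a$ of Lemma \ref{lem-min} therefore satisfies
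\[
\|g+a-\alpha y\|_2\le\zeta\|s\|_2+2\|s\|_4^2\le\frac{10\alpha^2}{\kappa_0^2}=\frac\alpha2 .
\]
Now \eqref{minor} gives $0\ge\frac\alpha2\|t\|_2-4\theta/\kappa_0^2$, that is
\begin{equation}
\label{ttheta}
\|t\|_2\le C\theta .
\end{equation}
Case (a) yields $\|t\|_2\le C$. This proves \eqref{up} when $R_r$ is at most a fixed multiple of $n$.

For larger $R_r$ we use case (b). Put $T_1=\sum_{j>r}\lambda_j$, $T_2=\sum_{j>r}\lambda_j^2$ and $\Gamma'=\sum_{j>r+b}\lambda_j\xi_j\xi_j^H$. The matrix $\Gamma-\Gamma'$ is positive semidefinite, of rank at most $r+b\le m-b$. Hence
\[
\phi_n(\Gamma')\le\ell_{m+b}\le\ell_{m-b+1}\le\phi_1(\Gamma').
\]
For a fixed unit vector, the quadratic form of $\Gamma'$ is a weighted sum of independent exponential variables. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-2e^{-n}$,
\[
\|\Gamma'-\E\Gamma'\|\le C\big(\sqrt{nT_2}+n\lambda_{r+b+1}\big).
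\]
Moreover $\lambda_{r+b+1}\le\sqrt{T_2/b}$ and $\|\E\Gamma'-T_1I\|\le\sqrt{bT_2}$. So $\|\Gamma'/T_1-I\|\le C_1\sqrt{n/R_r}$, with $C_1$ depending only on $\varepsilon$. If $R_r\ge4C_1^2n$, then $\theta\le4C_1\sqrt{n/R_r}$. Together with \eqref{ttheta} and \eqref{dt}, this proves \eqref{up}.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm-low}}
\label{app-low}

An estimate at finite distance from $\SG$ has the form $n^{-1}ZWZ^H$ with $W\succ0$. Project $W$ on the positive diagonal matrices in the natural metric. This does not increase its distance to any of them \cite[Ch.~6]{Bhatia07}. We may therefore assume $\widehat\Sigma=S(\widehat w)$.

Draw $U$ from Haar measure. Then $Z=O(Z^HZ)^{1/2}$, where $O$ is uniform among $p\times n$ isometries and independent of $(\tau,\Gamma)$. So $\widehat w$ is a randomized function of $Z^HZ=\tau^{1/2}\Gamma\tau^{1/2}$.

Fix $i$ and put $\delta=c_0/\sqrt{n+R_{n-1}}$. Replace $\tau_i$ by $e^\delta\tau_i$ and $x_i$ by $e^{-\delta/2}x_i$, and call the resulting pair $(\tau',\Gamma')$. This leaves $Z^HZ$ unchanged. We claim that, for $c_0$ small in terms of the texture density,
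\begin{equation}
\label{tv}
d_{\rm TV}\big((\tau,\Gamma),(\tau',\Gamma')\big)\le1/2 .
\end{equation}

Since $\delta\le c_0$, continuity of translation in $L^1$ makes $d_{\rm TV}(\tau,\tau')$ small. By independence, it remains to compare $\Gamma$ and $\Gamma'$. Write $x_l=U\Lambda^{1/2}y_l$ and condition on $y_l$ for $l\ne i$. Decompose $y_i=a+\xi$, where $a$ is its projection on the span of the $n-1$ vectors $\Lambda y_l$. The matrix $\Gamma$ is then a function of $a$ and of
\[
Q(\xi)=(a+\xi)^H\Lambda(a+\xi).
\]
By Pinsker's inequality, $d_{\rm TV}(a,e^{-\delta/2}a)\le\delta\sqrt n\le c_0$.

For a given value of $a$, we compare $Q=Q(\xi)$ with $Q'=Q(e^{-\delta/2}\xi)$. Let $\mu$ be the spectrum of $\Lambda$ compressed to the space of $\xi$. The linear and centered quadratic parts of $Q$ are orthogonal. Hence
\[
{\rm Var}\,Q\ge\|\mu\|_2^2,\quad
\E(Q-Q')^2\le\delta^2\big(\|\mu\|_1^2+{\rm Var}\,Q\big).
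\]
Interlacing gives $\lambda_{j+n-1}\le\mu_j\le\lambda_j$, and so
\[
\|\mu\|_1\le\sqrt n\,\|\mu\|_2+\sum_{j\ge n}\lambda_j\le\big(\sqrt n+\sqrt{R_{n-1}}\big)\|\mu\|_2 .
\]
Thus $\E(Q-Q')^2\le3c_0^2\,{\rm Var}\,Q$. By (F2), \eqref{tv} holds for small $c_0$.

Let $t_l=\ln(\widehat w_l\tau_l)$ and $D=t_i-t_l$ for some $l\ne i$. The replacement changes $D$ into $D+\delta$, so $d_{\rm TV}(D,D+\delta)\le1/2$. The events $|D|<\delta/2$ and $|D+\delta|<\delta/2$ are disjoint. It follows that $\P(|D|\ge\delta/2)\ge1/4$.

Apply this to $\lfloor n/2\rfloor$ disjoint pairs $(i,l)$. The fraction of pairs with $|t_i-t_l|\ge\delta/2$ has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. On that event \eqref{dt} gives $d^2\ge\lfloor n/2\rfloor\delta^2/64$. The supremum over $U$ is at least the Haar average, which proves \eqref{low}.\hfill\IEEEQED

\section{Proof of Corollary \ref{cor-evd}}
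\label{app-evd}

Here $t$ is centered and $\|t\|_2=d$. Write the singular value decompositions
\[
X=\sum_j\ell_j^{1/2}u_jv_j^H,\qquad Xe^{t/2}=\sum_j\widehat\ell_j^{\,1/2}\widehat u_j\widehat v_j^H .
\]
By the Gel'fand--Naimark theorem \cite[Sec.~III.4]{Bhatia97}, $\ln\widehat\ell-\ln\ell$ is majorized by $t$. This gives \eqref{eig}.

Evaluating $\widehat u_l^HX(e^t-I)X^Hu_j$ in two ways gives
\[
(\widehat\ell_l-\ell_j)\,\widehat u_l^Hu_j=2(\widehat\ell_l\ell_j)^{1/2}\,\widehat v_l^H\sinh(t/2)v_j .
\]
For $j\le q<l$ we have $\ln(\ell_j/\widehat\ell_l)\ge\Delta_q-d$. Therefore
\[
\sum_{j\le q<l}|\widehat u_l^Hu_j|^2\le\frac{h_q\sum_i\sinh^2(t_i/2)}{\sinh^2((\Delta_q-d)/2)} .
\]
The left side is half the squared distance between the projectors. The function $x\mapsto\sinh^2(\sqrt x/2)$ is convex and vanishes at $0$, so the sum over $i$ is at most $\sinh^2(d/2)$. This proves \eqref{sub}.\hfill\IEEEQED

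\section{Proof of Theorem \ref{thm-thr}}
\label{app-thr}

Put $k=n-r$. The first lemma is a one-sided identifiability statement that holds for every prescribed spectrum.

\begin{lemma}
\label{lem-gen}
Let $k^2>n$, and let $\omega\in[0,1]^n$ have largest entry $1$. For Haar almost every $V$, the matrix $\Omega=V\omega V^H$ has the following property. If $\Psi\succeq0$ is diagonal, and the largest eigenvalue of $\Omega^{1/2}\Psi\Omega^{1/2}$ equals $1$ with multiplicity at least $k$, then $\Psi\preceq I$.
\end{lemma}
\begin{IEEEproof}
Almost surely, all square submatrices of $V$ are invertible. For such $V$, a coordinate subspace and a span of columns of $V$ that meet nontrivially together span $\C^n$.

Suppose that the property fails on a set of positive measure. By (F3), there is a nonempty open set of such $V$ on which a counterexample $\Psi(V)$ can be chosen as a $C^1$ function. On this set,
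\[
M(V)=\omega^{1/2}V^H\Psi(V)V\omega^{1/2}\preceq I .
\]
Fix $V$ in it. Let $W$ have $k$ orthonormal columns with $M(V)W=W$, and put $B=V\omega^{1/2}W$. Then $B^H\Psi B=I$ and $\Omega\Psi B=B$.

Move $V$ along $e^{u\Xi}V$, with $\Xi$ skew-Hermitian. Every quadratic form of $W^HMW$ is maximal at $u=0$. Its derivative vanishes, so
\begin{equation}
\label{stat}
B^H\big(\dot\Psi+[\Psi,\Xi]\big)B=0,
\end{equation}
where $\dot\Psi$ is diagonal. Since $k^2>n$, there is a nonzero Hermitian $H$ such that $Y=BHB^H$ has zero diagonal. Also $Y\ne0$, because $B$ is injective. Pairing \eqref{stat} with $H$ gives $\tr([Y,\Psi]\Xi)=0$ for every $\Xi$. Hence $Y$ commutes with $\Psi$.

The range of $Y$ thus contains an eigenvector $x$ of $\Psi$, say $\Psi x=\alpha x$. It lies in the range of $B$, so $x=\Omega\Psi x=\alpha\Omega x$, and $\alpha>0$. The spaces $E_1=\ker(\Psi-\alpha I)$ and $E_2=\ker(\alpha\Omega-I)$ both contain $x$. By the first paragraph, $E_1+E_2=\C^n$.

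The Hermitian form $\Psi-\alpha I$ has $E_1$ in its kernel. It is nonpositive on $E_2$, because $\Omega^{1/2}\Psi\Omega^{1/2}\preceq I$. Hence $\Psi\preceq\alpha I$. In the same way, $\Psi^{1/2}\Omega\Psi^{1/2}\preceq I$ gives $\alpha\Omega\preceq I$, so $\alpha\le1$. Thus $\Psi\preceq I$, a contradiction.
\end{IEEEproof}

\subsection{Proof of part (i)}

Put $\eta=p^{-1/2}$ and rescale $\Gamma$ so that $\ell_n=1$. Write the minimizer as $\Psi=e^{-t}$, scaled so that $\phi_n(\Psi^{-1}\Gamma)=1$. Then $\Psi\preceq\Gamma$. Put $\Delta=\ln\phi_{r+1}(\Psi^{-1}\Gamma)$. Comparing the criterion \eqref{Jstar} with its value at $\Psi=I$ gives
\begin{equation}
\label{basic}
-\frac1n\ln|\Psi|+\frac{\Delta^2}\eta\le\frac{\ln^2\ell_{r+1}}\eta .
\end{equation}

Up to scale, $\Gamma$ is a positive semidefinite matrix of rank $r$ plus an $n\times n$ white Wishart matrix with $p-r$ degrees of freedom. So $\ell_{r+1}$ is at most the condition number of that Wishart matrix. Hence $\eta^{-1}\ln\ell_{r+1}$ is bounded in probability, uniformly in $\Sigma$.

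Suppose (i) is false, and condition on $\ell$. We obtain a constant $K$, a sequence $p\to\infty$, numbers $A_p\to\infty$ and deterministic spectra with $\ln\ell_{r+1}\le K\eta$, such that the Haar probability of $d>A_p\eta$ stays bounded away from zero. We contradict this by showing that, along a subsequence, $d=O(\eta)$ for almost every $V$.

Put $\pi_j=\ell_j-1$. Choose the subsequence so that each $\pi_j$ is either always zero or always positive, and so that all $\pi_j$ and all defined ratios $\pi_i/\pi_j$ converge in $[0,\infty]$. Consider the following vectors $\omega$, with operations taken entrywise:
\begin{itemize}
\item the limit of $1/\ell$;
\item the nonzero vectors of $\{0,1\}^n$;
\item the limits of $(1+q\pi/\pi_j)^{-1}$, for rational $q>0$ and $\pi_j>0$.
\end{itemize}
They form a countable family, and each has largest entry $1$. Fix $V$ with no zero entry for which Lemma \ref{lem-gen} holds for the whole family.

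\emph{Step 1: $\Psi\to I$.} Testing $\Psi\preceq\Gamma$ on the last column of $V$ gives $\Psi_{ii}\le|V_{in}|^{-2}$. So $\Psi$ is bounded, and \eqref{basic} gives $\Delta\to0$. The $k$ largest eigenvalues of $\Gamma^{-1/2}\Psi\Gamma^{-1/2}$ lie in $[e^{-\Delta},1]$. By Lemma \ref{lem-gen}, every limit point of $\Psi$ is at most $I$. But \eqref{basic} also gives
\begin{equation}
\label{trlow}
\tr(\Psi-I)\ge\ln|\Psi|\ge-nK^2\eta .
\end{equation}
Hence $\Psi\to I$.

\emph{Step 2: $\beta:=\|\Psi-I\|$ is $O(\eta+\Delta)$.} Otherwise $(\eta+\Delta)/\beta\to0$ along a further subsequence. We may assume that $(\Psi-I)/\beta$ converges to a diagonal matrix $D$ of norm one, and that $\pi/\beta$ converges in $[0,\infty]^n$. By \eqref{trlow}, $\tr D\ge0$. So $D$ has a positive entry.

For a constant $a\in(0,1/2]$, put
\[
\widetilde\Gamma=I+\frac a\beta(\Gamma-I),\qquad\widetilde\Psi=I+\frac a\beta(\Psi-I).
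\]
The matrix $\Gamma-\Psi$ is positive semidefinite, and its quadratic form is $O(\Delta)$ on the unit vectors of a subspace of dimension $k$. Since $\widetilde\Gamma-\widetilde\Psi=a(\Gamma-\Psi)/\beta$ and $\widetilde\Psi\succeq I/2$, the $k$ smallest eigenvalues of $\widetilde\Psi^{-1}\widetilde\Gamma$ tend to $1$.

Now $\widetilde\Gamma^{-1}\to V\omega V^H$, with $\omega=\lim(1+a\pi/\beta)^{-1}$. We can choose $a$ so that $\omega$ is in our family. This is automatic if all limits of $\pi_j/\beta$ are $0$ or $\infty$. Otherwise, pick $j$ with a finite positive limit and make $a\lim\pi_j/\beta$ rational. Lemma \ref{lem-gen} then gives $I+aD\preceq I$, a contradiction.

\em\emph{Step 3.} \em By \eqref{basic} and Step 2,
\[
\Delta^2/\eta\le K^2\eta+\beta=O(\eta+\Delta).
\]
Hence $\Delta=O(\eta)$, then $\beta=O(\eta)$, and finally $d=O(\eta)$ by \eqref{dt}.\hfill\IEEEQED

\subsection{Proof of part (ii)}

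For $A\in\C^{r\times n}$, $\tau\in(0,\infty)^n$ and Hermitian $S$, define
\[
\Phi_S(A,\tau)=A^HA+\tau^{1/2}S\tau^{1/2}.
\]
Suppose $A$ has rank $r$ and the columns of $W$ form a basis of $\ker A$. Then $\Phi_I$ is a submersion at $(A,\tau)$ exactly when the map $\delta\mapsto W^H\delta W$, from $\R^n$ to the $k\times k$ Hermitian matrices, is onto. Call such a point regular.

\begin{lemma}
\label{lem-two}
If $k^2\le n$, there are regular points $(A_1,\tau^{(1)})$ and $(A_2,\tau^{(2)})$ with the same image under $\Phi_I$, such that $\tau^{(1)}$ and $\tau^{(2)}$ are not proportional and $\ker A_1\ne\ker A_2$.
\end{lemma}
\begin{IEEEproof}
Let $W$ be $n\times k$, of rank $k$, with no zero row. Let $L\succeq0$ have the range of $W$ as its kernel. For small Hermitian $E$, the matrix $L+E$ is positive semidefinite of rank $r$ exactly when its Schur complement
\[
\mathcal C(E)=W^HEW-W^HEL^+EW+O(\|E\|^3)
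\]
vanishes. Thus, for small $E_0$, each small solution $\delta\in\R^n$ of $\mathcal C(E_0-\delta)=0$ gives a preimage of $L+I+E_0$ with $\tau=\one+\delta$. It is regular when the derivative in $\delta$ is onto.

Two distinct small solutions give different kernels. Indeed, a common kernel would be annihilated by their difference, and it would have a basis close to $W$, hence with no zero row. It remains to find two regular solutions with nonproportional textures.

The $k^2$ row vectors $e_j$, $e_j+e_l$ and $e_j+\mathrm ie_l$, with $j<l$, have outer products that form a basis of the Hermitian matrices.

\emph{Case $k^2<n$.} Include these vectors among the rows of $W$, and take $E_0=0$. Near $0$, the solutions are regular and form a manifold of dimension $n-k^2\ge1$. A nonzero tangent vector $\delta$ satisfies $W^H\delta W=0$, so it is not parallel to $\one$. Take $\delta=0$ and a nearby solution in that direction.

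\emph{Case $k^2=n$.} Here $k\ge2$, since $r\ge1$. Use the same rows, with $e_1+\mathrm ie_2$ replaced by $e_1-e_2$. The map $\delta\mapsto W^H\delta W$ then has range $\{M:\Im M_{12}=0\}$. Its kernel is spanned by the vector $\delta_0$ with entries $-2,-2,1,1$ on the rows $e_1,e_2,e_1+e_2,e_1-e_2$, and zero elsewhere.

The first two columns $c_1,c_2$ of $\delta_0W$ are linearly independent and orthogonal to the range of $W$. We can therefore choose $L$ so that $a=\Im(c_1^HL^+c_2)\ne0$. Take $E_0=yE_1$, where $\Im(W^HE_1W)_{12}=1$. Write $\delta=x\delta_0+\delta'$ with $\delta'\perp\delta_0$.

By the implicit function theorem, the $k^2-1$ equations other than $\Im\mathcal C_{12}=0$ determine $\delta'=O(x^2+|y|)$ as an analytic function of $(x,y)$. The last equation becomes
\[
y-ax^2+O(|x|^3+|xy|+y^2)=0 .
\]
For small $y$ of the sign of $a$, it has two simple roots $x_\pm\sim\pm\sqrt{y/a}$. Both give regular points. Their textures tend to $\one$ and differ by $(x_+-x_-)(\delta_0+o(1))$, so they are not proportional.
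\end{IEEEproof}

Draw $U$ from Haar measure. With the spectrum of part (ii),
\[
G:=Z^HZ/p=\Phi_S(A,\tau),
\]
where $A=F_0\tau^{1/2}$ and $S=N^HN/p$. Here $F_0$ and $N$ are independent standard complex Gaussian matrices of sizes $r\times n$ and $(p-r)\times n$. The pair $(A,\tau)$ has a continuous positive density that does not depend on $p$. It is independent of $S$, and $S\to I$ in probability.

As in Appendix \ref{app-low}, $Z=\sqrt p\,OG^{1/2}$ with $O$ independent of $(A,\tau,S)$. Then $\widehat\Pi_r^{\rm GCWE}=O\,\Pi(G,\tau)O^H$, where $\Pi(G,\tau)$ projects on the $r$ leading eigenvectors of $G^{1/2}\tau^{-1}G^{1/2}$.

Let $G_0$ be the common image in Lemma \ref{lem-two}. For $j=1,2$, the projector $\Pi$ is continuous near $(G_0,\tau^{(j)})$, and its kernel there is $G_0^{1/2}\ker A_j$. These two kernels differ. We can thus choose neighborhoods $\mathcal N_1,\mathcal N_2$ of the two points and $c_1>0$ with the following property. For $G$ near $G_0$, textures from $\mathcal N_1$ and $\mathcal N_2$ produce GCWEs at distance at least $2c_1$, and projectors at Frobenius distance at least $2c_1$.

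At each of the two regular points, complete $\Phi_I$ to a local coordinate system, and apply the inverse function theorem with parameter $S$. This gives a small ball $\mathcal B$ around $G_0$ and $c_2>0$ such that, for all $S$ near $I$ and all Borel sets $\mathcal D\subset\mathcal B$,
\[
\P\big(G\in\mathcal D,\ (A,\tau)\in\mathcal N_j\mid S\big)\ge c_2\operatorname{vol}(\mathcal D),\quad j=1,2 .
\]
For given $(G,S,O)$ with $G\in\mathcal B$, any estimate is at distance at least $c_1$ from all targets arising from one of the two neighborhoods. So, for large $p$, its error is at least $c_1$ with probability at least $c_2\operatorname{vol}(\mathcal B)/2$. This applies to both the matrix and the projector, and proves (ii).\hfill\IEEEQED

\section{Proof of Theorem \ref{thm-snr}}
\label{app-snr}

Take $\gamma=1$ and work in the eigenbasis of $\Sigma$. The first $r$ rows of $X$ are $\Lambda_1^{1/2}F_0$, where $\Lambda_1={\rm diag}(\lambda_1,\dots,\lambda_r)$, and the others form a matrix $N$. Both $F_0$ and $N$ are standard complex Gaussian. Regard $v$ as a vector of $\C^{p-r}$, and put
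\[
B_t=e^tF_0^H(F_0e^tF_0^H)^{-1}.
\]

Fix $F_0$ and $N$, and let $\lambda_r\to\infty$. The leading $r$-dimensional eigenspace of $e^{t/2}(F_0^H\Lambda_1F_0+N^HN)e^{t/2}$ tends to the range of $e^{t/2}F_0^H$, since the gap diverges and the perturbation stays bounded. The convergence is uniform for bounded $t$. Hence the principal subspace of $Xe^tX^H$ is the range of $XB$, for a matrix $B\to B_t$ with $F_0B=I$. It is the graph of $K=NB\Lambda_1^{-1/2}$, which tends to $0$, and the filter is
\[
\begin{bmatrix}-K^H\\ I\end{bmatrix}(I+KK^H)^{-1}v .
\]
It follows that, uniformly for bounded $t$,
\begin{equation}
\label{rholim}
\rho\to\big(1+\|v^HNB_t\|_2^2\big)^{-1}.
\end{equation}
At $t=0$ the squared norm is a ratio of independent gamma variables of shapes $r$ and $n-r+1$. This is the Beta law recalled in Section \ref{sec:snr}.

Since $(I-B_tF_0)e^tF_0^H=0$, we have
\[
B_t-B_0=(I-B_tF_0)(e^t-I)B_0 .
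\]
The first factor is an orthogonal projector conjugated by $e^{t/2}$. With $d=\|t\|_2$ and $B_0=F_0^+$, we obtain
\[
\|B_t-B_0\|_F\le de^{2d}\|F_0^+\| .
\]

For our estimators, $t$ is a function of $(F_0,N^HN)$. Given this pair, the law of $N$ is invariant under left multiplication by unitary matrices. Therefore
\begin{multline}
\label{cond}
\E\big[\|v^HN(B_t-B_0)\|_2^2\mid F_0,N^HN\big]\\
=\frac{\|N(B_t-B_0)\|_F^2}{p-r}\le\frac{\|N\|^2}{p-r}\,d^2e^{4d}\|F_0^+\|^2 .
\end{multline}

In (i) we have $r\le(1-2\varepsilon)n$ and $n\le p$. By the usual bounds on extreme singular values \cite{HT03} and by Theorem \ref{thm-up}, with probability at least $1-Ce^{-cn}$,
\[
\|N\|^2\le C(p-r),\quad\|F_0^+\|^2\le C/n,\quad d^2\le Cn/p .
\]
This event is determined by $(F_0,N^HN)$, and on it \eqref{cond} is at most $C/p$. The function $x\mapsto(1+x^2)^{-1}$ is $1$-Lipschitz and all losses lie in $[0,1]$. So \eqref{rholim} and dominated convergence give (i).

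In (ii), $n$ and $r$ are fixed. Then $\|N\|^2/(p-r)\to1$ in probability, and the law of $F_0$ does not change. By Theorem \ref{thm-thr}, $d\to0$ in probability, uniformly in $\Lambda_1$. So \eqref{cond} tends to zero in probability, uniformly in $\Lambda_1$, and the same argument gives (ii).\hfill\IEEEQED

\end{document}
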